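# Tight Conditional Lower Bounds for $k$-Kemeny Scores on Structured Domains

Claude

*Autonomous unpublished manuscript*

> **Abstract:** The $k$-Kemeny score of an election is the least total swap distance from its $n$ votes to their nearest centers, over all choices of $k$ central rankings of its $m$ candidates. Faliszewski, Sornat, Szufa, and Wąs compute it in time $O^*(3^n)$ on Condorcet domains, and solve its embeddable variant on $d$-Euclidean domains by trying $O(m^{2dk})$ sets of centers. We show how far such algorithms can be improved. (1) Under the Strong Exponential Time Hypothesis (SETH), the optimal base in $n$ is 2, for every fixed $k\ge2$, on single-peaked and on group-separable elections. (2) Under SETH, the optimal base in $m$ is 3, for $k=2$, on the group-separable domains of every efficiently constructible family of binary trees. (3) Under the Exponential Time Hypothesis (ETH), the exponent for the embeddable variant must grow linearly in $dk$, for $d\ge3$ and $k\ge4$.

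## 1 Introduction

A *structured domain* is a set of rankings that voters are allowed to cast, such as the single-peaked, group-separable, or Euclidean ones. Faliszewski et al. [2025] compare such domains by their $k$-Kemeny scores, which measure how well votes can be split into $k$ clusters. They show that computing these scores is NP-hard on several domains already for $k=2$, and they give exact algorithms. We ask how much faster exact algorithms can be. There are three reasons to hope for large savings:

1. On a Condorcet domain, each cluster is solved by taking pairwise majorities. Only the choice of the partition is hard.
2. Related problems, including Euclidean 2-means, can be solved exponentially faster than by trying all bipartitions.
3. The domains differ greatly in diversity, so the less diverse ones might be easier.

We show that, under standard hypotheses, little can be gained beyond two simple speedups. In particular, for $k=2$ the shape of a group-separable tree has no effect on the optimal base, in either $n$ or $m$.

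### 1.1 Our Contributions

The table summarizes our results. Here $\delta>0$ is arbitrary, $O^*$ hides factors polynomial in $n$ and $m$, and a *tree family* is a sequence of binary trees $T_m$ with $m$ leaves, computable in time polynomial in $m$.

| Setting | Achievable time | Impossible time | Assuming |
|---|---|---|---|
| Single-peaked, or any tree family; fixed $k\ge2$ | $O^*(2^n)$ | $O^*((2-\delta)^n)$ | SETH |
| Any tree family; $k=2$ | $O^*(3^m)$ | $O^*((3-\delta)^m)$ | SETH |
| $d$-Embeddable; $d\ge3$, $k\ge4$ | $(n+m)^{O(dk)}$ | $(n+m)^{o(dk)}$ | ETH |

The lower bounds are our main contribution. The first two upper bounds are short observations, and the third is due to Faliszewski et al. [2025]. We also obtain the optimal bases for Hypercube 2-Segmentation, in both the number and the length of the strings.

The three reductions share one idea. A voter who chooses between two centers pays the average of two distances minus half of their absolute difference. Sums of absolute values are convex, so they cannot express arbitrary constraints. They can, however, express a constraint plus a dominant quadratic term. We arrange for the quadratic terms to cancel.

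### 1.2 Related Work

The closest paper is that of Faliszewski et al. [2025], which builds on the $k$-Kemeny scores of Faliszewski et al. [2023]. We reuse its encoding of strings as aligned votes. Its hardness results for $k=2$ rest on Hypercube 2-Segmentation, introduced by Kleinberg et al. [2004] and proved NP-hard by Feige [2014]. Like Feige, we view that problem as maximizing the $\ell_1$ norms of two sums of sign vectors. These NP-hardness proofs do not determine the optimal bases. Without a domain restriction, even $k=1$ is NP-hard for three voters [Peters, 2026; Madarasi, 2026].

Fomin et al. [2022] solve $k$-median in time $O^*(1.89^n)$ when the centers must be input points. For a separate, explicit list of possible centers, they show that base 2 is optimal under the Set Cover Conjecture, which requires unbounded $k$. Aman et al. [2024] solve Euclidean 2-means in time $O^*(1.73^n)$. Our first theorem excludes such a saving for two clusters under the Hamming distance.

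Cohen-Addad et al. [2018] show that, under ETH, Euclidean $k$-median with a list of possible centers needs an exponent linear in $k$ in dimension four, and in dimension three if penalties are allowed. A recent preprint [arXiv:2612.26377] proves that Euclidean $k$-means is W[1]-hard in $k$ for $d\ge3$, and in $d$ for $k\ge2$. Those results concern Euclidean distance, whereas swap distance counts separating bisectors.

## 2 Preliminaries

SETH states that for each $\delta>0$ there is a $q$ such that $q$-SAT on $\nu$ variables has no $O((2-\delta)^\nu)$ algorithm. ETH states that, for some $\delta>0$, 3-SAT has no $O(2^{\delta\nu})$ algorithm [Impagliazzo and Paturi, 2001]. All our reductions are deterministic. We write $a=b\pm c$ for $|a-b|\le c$.

### 2.1 Elections

The distance $\mathrm{swap}(u,v)$ is the number of candidate pairs that rankings $u$ and $v$ order differently. In **$k$-Kemeny** we decide whether
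$$\min_{r_1,\dots,r_k}\ \sum_{v}\min_{i}\mathrm{swap}(v,r_i)$$
is at most a given number, where $v$ ranges over the votes. Equivalently, we split the voters into at most $k$ clusters and choose a best center for each. A ranking that agrees on every pair with at least half of a cluster is a best center for that cluster. In a *Condorcet domain* such a ranking always exists and can be found in polynomial time.

**Hypercube 2-Segmentation (H2S)** is the same problem with $k=2$, for $n$ binary strings of length $\ell$ under the Hamming distance.

### 2.2 Structured Domains

**Single-Peaked (SP).** The candidates lie on an axis, and every prefix of every vote is an interval of this axis.

**Group-Separable (GS).** The candidates are the leaves of an ordered binary tree. A vote chooses at each internal node whether to exchange its two children, and then lists the leaves in order. Balanced and caterpillar trees give the domains GS/bal and GS/cat.

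Let the *weight* $w_j$ of internal node $j$ be the product of the numbers of leaves below its two children. Votes correspond to vectors $x\in\{0,1\}^{m-1}$, and
$$\mathrm{swap}(x,x')=\sum_j w_j|x_j-x'_j|,\qquad \sum_jw_j=\binom m2 .$$
Coordinatewise majorities are best centers, so we may restrict centers to this cube. We write $w(Y)=\sum_{j\in Y}w_j$.

**Aligned Votes.** Following Faliszewski et al. [2025], we encode a binary string of length $\ell$ as a vote $\{a_1,b_1\}\succ\dots\succ\{a_\ell,b_\ell\}$, whose $j$-th pair is ordered according to the $j$-th symbol. This preserves distances and optimal clustering costs. Such votes are SP. After padding $\ell$ to a power of two with constant symbols, they are also GS/bal.

**$d$-Euclidean.** The candidates are points of $\mathbb R^d$. The domain consists of all strict rankings obtained by sorting them by distance from some point. In **$d$-Embeddable $k$-Kemeny**, the candidates' positions are given, and both the votes and the centers must belong to the domain.

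## 3 Fine-Grained Complexity of $k$-Kemeny

We first give the lower bounds and then the matching algorithms. Full proofs of the lower bounds are in Appendix A.

### 3.1 Lower Bounds for Structured Domains

**Theorem 3.1.** *Assume SETH, and fix $k\ge2$ and $\delta>0$. Then $k$-Kemeny has no $O^*((2-\delta)^n)$ algorithm on elections that are both SP and GS/bal. The same holds on the GS elections of any one tree family.*

*Proof sketch.* Each variable of a formula becomes one voter, whose cluster gives its truth value. We add $o(n)$ helper voters. They let the coordinates jointly evaluate any polynomial of constant degree in the indicator vector of a cluster, plus a term equal to that cluster's size. The two cluster sizes have a constant sum.

For the number of candidates, the relevant object is the difference of the two centers, which lies in $\{-1,0,1\}^{m-1}$.

**Theorem 3.2.** *Assume SETH, and fix $\delta>0$ and a tree family. Then 2-Kemeny has no $O^*((3-\delta)^m)$ algorithm on the GS elections of this family. In particular, this holds for GS/bal and for GS/cat.*

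*Proof sketch.* All but $o(m)$ tree nodes store one ternary digit $z_j$ each. Voters can evaluate multilinear polynomials in these digits, and can charge for individual squares $z_j^2$. A clause, however, needs products that involve squares. We fix the sums of a few large classes of digits. Each digit can then be read a second time through the rest of its class, which makes the products multilinear.

The two proofs also give the following.

**Corollary 3.3.** *Assuming SETH, for every $\delta>0$, H2S can be solved neither in time $(2-\delta)^n\,\mathrm{poly}(n,\ell)$ nor in time $(3-\delta)^\ell\,\mathrm{poly}(n,\ell)$.*

For Euclidean elections, brute force is optimal up to a constant factor in the exponent.

**Theorem 3.4.** *Assuming ETH, there is a constant $c>0$ such that, for all fixed $d\ge3$ and $k\ge4$ with $dk$ sufficiently large, $d$-Embeddable $k$-Kemeny has no $O((n+m)^{cdk})$ algorithm. Moreover, for each fixed $d\ge3$ the problem is W[1]-hard parameterized by $k$. Both claims hold for elections that are also SP and GS/bal.*

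*Proof sketch.* An integer grid with the $\ell_1$ metric can be realized by aligned Euclidean votes. We confine the centers to boxes along two skew lines. Each box on one line then competes for voters with each box on the other. A center stores $\Omega(d)$ vertices of a graph in a Hadamard basis, and the voters check that all the stored vertices form a clique.

### 3.2 Matching Algorithms

**Proposition 3.5.** *$k$-Kemeny can be solved in time $O^*(2^n)$ on Condorcet domains, and in time $O^*((2^k-1)^m)$ on GS elections with a given binary tree.*

*Proof.* We may assume $k\le n$. Let $f_i(S)$ be the $i$-Kemeny score of a set $S$ of voters. Each value $f_1(S)$ is computable in polynomial time. The algorithm of Faliszewski et al. [2025] evaluates
$$f_i(S)=\min_{S'\subseteq S}\big(f_1(S')+f_{i-1}(S\setminus S')\big).$$
This is a min-sum subset convolution of functions with integer values in $[0,nm^2]$. For polynomially bounded integer values, such a convolution takes time $O^*(2^n)$ [Björklund et al., 2007].

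For the second claim, guess at each node which centers have value 1. Choosing all centers and choosing none lead to the same differences between distances, so $2^k-1$ choices per node suffice. For each guess, assign the voters to nearest centers and then recompute the best center of each cluster. Some guess gives an optimal partition. ∎

## 4 Conclusions

Under SETH, the base in the $O^*(3^n)$ algorithm for Condorcet domains can be lowered to 2 and no further. For two clusters, the optimal base in $m$ is 3 on every tree family. These bounds concern exact scores and do not limit heuristics.

We leave open the optimal base in $m$ for GS elections with $k\ge3$. We also leave it open for SP elections with $k=2$, where Corollary 3.3 and exhaustive search place it between $\sqrt3$ and $4$.

## A Missing Proofs

We begin with the tools shared by the two SETH reductions. Let $\rho\ge1$ and $C$ be constants, and let $N$ be large. Take positive integers $w_1,\dots,w_N$ and $\Lambda$ with
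$$N^{0.1}\|w\|_2\le\Lambda\le N^C. \tag{1}$$
Put $\Gamma=\{-\Lambda,-\Lambda+2,\dots,\Lambda\}$. For $\sigma\in\{\pm1\}^N$ and $z\in\{-1,0,1\}^N$, define
$$u_\sigma(z)=\sum_j\sigma_jw_jz_j,\qquad \pi(z)=\Big(\Lambda+\sum_jw_jz_j\Big)\bmod 2 .$$
Note that $\Lambda+u_\sigma(z)$ has parity $\pi(z)$ for every $\sigma$. Expectations over multisets are uniform.

**Lemma A.1.** *For every constant $A$, one can construct in polynomial time a multiset $\Omega$ of sign vectors that is closed under negation, has $2\rho$-wise independent uniform coordinates, and satisfies $\Pr_{\sigma\in\Omega}[\,|u_\sigma(z)|\ge\Lambda\,]\le N^{-A}$ for all $z$.*

*Proof.* For each constant $t$, a $t$-wise independent multiset of uniform signs can be constructed in polynomial time [Alon et al., 1986]. Adding all negations preserves this property. For even $t$, the $t$-th moment of $u_\sigma(z)$ is the same as for independent signs, so it is at most $t^{t/2}\|w\|_2^t$. By (1) and Markov's inequality, the probability in question is at most $t^{t/2}N^{-t/10}$. Take $t$ large. ∎

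We call the event $|u_\sigma(z)|\ge\Lambda$ *exceptional*. By choosing $A$ last, we can make its effect on the mean of any polynomially bounded quantity smaller than any prescribed inverse polynomial.

**Lemma A.2.** *Let $P$ be a multilinear polynomial of degree at most $\rho$, with rational coefficients of absolute value at most $N^C$. Let $\eta=N^{-B}$, where $B$ is any sufficiently large integer constant. One can compute in polynomial time a number $K$ and a multiset of* tests *$(\sigma,c)\in\{\pm1\}^N\times\Gamma$ such that $\mathbb E\,\sigma=0$ and, for all $z\in\{-1,0,1\}^N$,*
$$4\Lambda\,\mathbb E|u_\sigma(z)-c|=K+\sum_jw_j^2z_j^2+\pi(z)-\eta P(z)\pm\frac{\eta}{100}, \tag{2}$$
$$4\Lambda\,\mathbb E|u_\sigma(z)+\Lambda|=4\Lambda^2\pm\frac{\eta}{100}. \tag{3}$$

*Proof.* Write $P(z)=\sum_Tp_T\prod_{j\in T}z_j$. For $\sigma\in\Omega$, define the univariate polynomial
$$\varphi_\sigma(u)=u^2-\eta\sum_{T\ne\emptyset}p_T\Big(\prod_{j\in T}\frac{\sigma_j}{w_j}\Big)\frac{u^{|T|}}{|T|!}.$$
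For large $B$, the first two derivatives of $\varphi_\sigma(u)-u^2$ have absolute value at most 1 on $[-\Lambda,\Lambda]$. On this interval, $\varphi_\sigma/(4\Lambda)$ is therefore convex, with slopes in $[-1,1]$.

Let $f_\sigma$ be the piecewise linear function that interpolates $\varphi_\sigma/(4\Lambda)$ on $\Gamma$, with slope $-1$ to the left of $\Gamma$ and slope $1$ to the right. It is convex. Let $\mu_\sigma(c)$ be half of its slope increase at $c$. Then $\mu_\sigma$ is a probability distribution on $\Gamma$, and comparing slopes gives
$$\sum_{c\in\Gamma}\mu_\sigma(c)|u-c|=f_\sigma(u)+K_\sigma$$
for a computable constant $K_\sigma$. For now, draw $\sigma$ from $\Omega$ and $c$ from $\mu_\sigma$.

Fix $z$ and write $u=u_\sigma(z)$. Outside the exceptional event,
$$4\Lambda f_\sigma(u)=\tfrac12\big(\varphi_\sigma(u-\pi(z))+\varphi_\sigma(u+\pi(z))\big). \tag{4}$$
On the right-hand side, $u^2$ has become $u^2+\pi(z)$. Each $u^{|T|}$ has become a monic polynomial of degree $|T|$ whose coefficients do not depend on $\sigma$. Expanding powers of $u$ and using $2\rho$-wise independence, we get $\mathbb E u^2=\sum_jw_j^2z_j^2$ and, for $|T|\le\rho$,
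$$\mathbb E\Big[u^r\prod_{j\in T}\sigma_j\Big]=\begin{cases}0&\text{if } r<|T|,\\ |T|!\prod_{j\in T}w_jz_j&\text{if } r=|T|.\end{cases}$$
Hence the right-hand side of (4) has mean exactly
$$\sum_jw_j^2z_j^2+\pi(z)-\eta\big(P(z)-P(0)\big).$$
Both sides of (4) are always bounded by a polynomial in $N$ that does not depend on $A$. So, for large $A$, equation (2) holds with error $\eta/200$ and $K=4\Lambda\,\mathbb EK_\sigma+\eta P(0)$. Equation (3) holds because $\mathbb Eu=0$, and $|u+\Lambda|=u+\Lambda$ outside the exceptional event.

Finally, round each $\mu_\sigma$ to a distribution whose probabilities are multiples of $1/R$, and list the corresponding $R$ tests. The marginal distribution of $\sigma$ is unchanged. For a large polynomial $R$, the additional error in (2) is at most $\eta/200$. ∎

The next lemma lets us work with arbitrary trees.

**Lemma A.3.** *In a binary tree with $m$ leaves, the following can be found in polynomial time.*

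*(a) If $m\ge4\ell^2+2\ell$: a collection of $\ell$ disjoint nonempty sets of internal nodes with equal total weights.*

*(b) If $m$ is large, for either prescribed parity: a set $L$ of $O(m^{0.9})$ internal nodes and an integer $\Lambda$ of that parity, with $m^{1.8}/8\le\Lambda\le w(L)$, and for each $c\in\{-\Lambda,-\Lambda+2,\dots,\Lambda\}$ a set $Y\subseteq L$ with $2w(Y)-w(L)=c$.*

*Proof.* Call an internal node a *cherry* if it has two leaf children, and a *chain node* if it has exactly one. Cherries have weight 1. If there are $h$ cherries, then $h-1$ internal nodes have no leaf child, and there are $m-2h$ chain nodes. The chain nodes form at most $2h-1$ paths, and the weights along each path are consecutive integers.

(a) If $h\ge\ell$, take $\ell$ cherries. Otherwise some path has $2\ell$ consecutive nodes. Pair the first with the last, the second with the second last, and so on.

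(b) Descending into larger children, we find a subtree with $s$ leaves, where $m^{0.9}/2\le s\le m^{0.9}$. We claim that the subset sums of its weights run from $0$ to $\binom s2$ with gaps at most $s$. Suppose that its children have $a$ and $b$ leaves. By induction, the sums that omit its root run from $0$ to $\binom a2+\binom b2$ with gaps at most $s$. Including the root shifts these sums by $ab$. The claim follows because $ab-\binom a2-\binom b2=(s-(a-b)^2)/2\le s$.

A *unit* is a cherry or a pair of adjacent chain nodes. There are at least $\max(h,m/2-h)\ge m/4$ disjoint units, and fewer than $s$ of them meet our subtree. Let $L$ consist of the internal nodes of the subtree and of $r$ units disjoint from it. Choose $r\in\{s,s+1\}$ so that $\Lambda=\binom s2+r$ has the prescribed parity. Then $\Lambda\ge s^2/2\ge m^{1.8}/8$.

Each unit can be made to contribute either $+1$ or $-1$ to $2w(Y)-w(L)$. We thus obtain all values $2(S+i)-\Lambda$, where $S$ is a subset sum of the subtree and $0\le i\le r$. The numbers $S+i$ cover $\{0,\dots,\Lambda\}$, and in particular $\Lambda\le w(L)$. The sets $Y$ can be found by the subset-sum dynamic program. ∎

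**Masses.** We describe instances by *groups*, which are multisets of columns or of voters. Each group has a polynomially bounded *mass*, and contributes its mass times the average contribution of its members. To obtain an ordinary instance, repeat each member $\lfloor R\cdot\text{mass}/\text{group size}\rfloor$ times. For a large polynomial $R$, the resulting objective divided by $R$ is within $\eta/100$ of the described one, for all solutions. The error terms $\eta/10$ below include this rounding.

### A.1 Proof of Theorem 3.1

We first reduce $q$-SAT to H2S over the alphabet $\{\pm1\}$. View the strings as the rows of a matrix. For a partition $(S,\bar S)$ of the rows, define the *reward* of a column $a$ as
$$\Big|\sum_{i\in S}a_i\Big|+\Big|\sum_{i\in\bar S}a_i\Big|.$$
With majority centers, this column costs $(n-\text{reward})/2$. So the goal is to maximize the total reward.

Take a $q$-CNF formula on $N$ variables, with $N$ even and no repeated clauses. The number of clauses violated by $y\in\{0,1\}^N$ is a multilinear polynomial $P(y)$ of degree at most $q$, with polynomially bounded coefficients. Set all $w_j=1$. We build one instance for each $\Lambda\in\{\lceil N^{0.6}\rceil,\lceil N^{0.6}\rceil+1\}$. Both values satisfy (1).

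**Construction.** There is one row for each variable, and there are two sets $H_0,H_1$ of $\Lambda$ helper rows each. Thus $n=N+2\Lambda$. Apply Lemma A.2 to $P$ and to the zero polynomial, with the same $\eta$. We use three groups of columns.

1. For each test $(\sigma,c)$ for $P$, take a column that equals $\sigma$ on the variable rows, sums to $-c$ on $H_0$, and is $+1$ throughout $H_1$. This group has mass $4\Lambda$.
2. Do the same for the zero polynomial, with $H_0$ and $H_1$ exchanged.
3. For each $\sigma\in\Omega$, take a column that equals $\sigma$ on the variable rows, $+1$ on $H_0$, and $-1$ on $H_1$. This group has mass $M=8\Lambda n$.

**The helper sets are separated.** Let $y$ indicate the variable rows in $S$, and let $g=|S\cap H_0|-|S\cap H_1|$. Since $\Omega$ is closed under negation, the third group has reward
$$M\,\mathbb E\big[\max(|g|,|u_\sigma(y)|)+\max(|g|,|u_\sigma(\mathbf 1-y)|)\big].$$
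This is $2M\Lambda\pm\eta/100$ if $|g|=\Lambda$, and at most $2M(\Lambda-1)+\eta/100$ otherwise. The first two groups together have reward in $[0,M]$. So every optimal partition has $|g|=\Lambda$, and we may assume that $H_0\subseteq S$ and $H_1\subseteq\bar S$.

**The reward evaluates the formula.** For such a partition, a column of the first group has reward $|u_\sigma(y)-c|+|u_\sigma(\mathbf 1-y)+\Lambda|$. In the second group, $y$ and $\mathbf 1-y$ exchange roles. Apply (2) and (3). The quadratic terms add up to $\sum_j(y_j^2+(1-y_j)^2)=N$. Also $\pi(\mathbf 1-y)=\pi(y)$, because $N$ is even. The total reward is therefore
$$K'+2\pi(y)-\eta P(y)\pm\eta/10$$
for a computable $K'$. It exceeds $K'+2-\eta/2$ exactly when $P(y)=0$ and $\pi(y)=1$. Every $y$ has $\pi(y)=1$ for one of the two values of $\Lambda$, so the two instances decide satisfiability.

They have $N+O(N^{0.6})$ strings, of length $\ell$ polynomial in $N$ for fixed $q$. An algorithm with base $2-\delta$ would thus solve $q$-SAT in time $(2-\delta)^N2^{o(N)}$ for every $q$. This contradicts SETH and proves the first part of Corollary 3.3.

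**Larger $k$ and the domains.** For $k>2$, add $k-2$ rows, with arbitrary entries in the old columns. Give each new row $n\ell+1$ private columns, in which it alone is $+1$. Placing it in a cluster with any other row costs more than $n\ell$. So the new rows are singletons in every optimal solution, and the optimum is unchanged.

Aligned votes now give the claim for elections that are both SP and GS/bal. For a tree family, take $m=4\ell^2+2\ell$. Copy the $j$-th symbol of each string to all nodes of the $j$-th set from Lemma A.3(a), and set all other coordinates to 0. This multiplies the optimal cost of every cluster by the common weight of the sets. Neither encoding changes the number of voters. ∎

### A.2 Proof of Theorem 3.2

We pack bits into ternary digits, as in the reductions of Lokshtanov et al. [2011], and then remove the squares from all products.

**Lemma A.4.** *Fix positive integers $q,a,b$ with $2^a\le3^b$. Given a $q$-CNF formula with $\nu$ variables and $O(\nu)$ clauses, put $N=b\lceil\nu/a\rceil$. In time $2^{o(\nu)}$ one can list polynomials of the form*
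$$Q(z)=P(z)+\gamma\sum_{j=1}^Nz_j^2,$$
*where $P$ is multilinear of degree at most $2qb$, and $\gamma>0$ and the coefficients of $P$ are polynomially bounded. On $\{-1,0,1\}^N$, each $Q$ takes values in $\{0\}\cup[1,\infty)$. Some $Q$ has a zero there if and only if the formula is satisfiable.*

*Proof.* Split the variables into blocks of at most $a$. Decode each block from $b$ digits by a fixed surjection. The indicator that a clause is violated depends on at most $qb$ digits. By interpolation, it is a polynomial of degree at most two in each of them, with bounded rational coefficients.

Join two digits if some clause depends on both. This graph has $O(N)$ edges. In a greedy coloring, every two color classes are joined by an edge, so there are $O(\sqrt N)$ classes. Enumerate all ways of assigning an integer $s_I\in[-N,N]$ to each class $I$. There are $2^{o(\nu)}$ such assignments.

For each assignment, make the following substitution in every clause polynomial, where $I$ is the class of $j$:
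$$z_j^2\ \longmapsto\ z_j\Big(s_I-\sum_{i\in I\setminus\{j\}}z_i\Big).$$
The digits of a clause lie in distinct classes, so the result is multilinear, of degree at most $2qb$. Let $P_0$ be the sum of the results over all clauses. Let $\gamma$ be one plus the sum of the absolute values of its coefficients. Output
$$Q(z)=P_0(z)+\gamma\sum_I\Big(\sum_{j\in I}z_j-s_I\Big)^2 .$$
Expanding the squares gives the required form. If some class sum differs from $s_I$, then $Q(z)\ge1$. Otherwise the substitutions preserve values, and $Q(z)$ is the number of violated clauses. ∎

Fix one such $Q$. We decide whether it has a zero by using two elections with $m=N+O(N^{0.9})$ candidates.

**Coordinates.** Apply Lemma A.3(b) to $T_m$ for both parities. Fewer than $m^{0.9}$ nodes have weight above $m^{1.1}$. So, for a suitable $m=N+O(N^{0.9})$, there is a set $D$ of $N$ nodes of weight at most $m^{1.1}$ that avoids both resulting sets $L$. We identify $D$ with the digits. Since $\sum_{j\in D}w_j^2\le m^{3.1}$, condition (1) holds.

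We build one election for each of the two pairs $(L,\Lambda)$. For $\sigma\in\{\pm1\}^D$ and $Y\subseteq L$, let $v(\sigma,Y)$ be the vote with coordinate $(1-\sigma_j)/2$ at each $j\in D$, coordinate 1 on $Y$, and coordinate 0 elsewhere.

**Voters.** Apply Lemma A.2 to $P$, and form the following groups.

1. *Test voters.* For each test $(\sigma,c)$, take $v(\sigma,Y)$ with $2w(Y)-w(L)=-c$. This group has mass $8\Lambda$.
2. *Charging voters.* For each $j\in D$ and each $Y\in\{\emptyset,L\}$, take the group of all $v(\sigma,Y)$ with $\sigma\in\Omega$ and $\sigma_j=1$. It has mass $(w_j^2+\eta\gamma)/w_j$.
3. *Anchors.* For each $Y\in\{\emptyset,L\}$, take the group of all $v(\sigma,Y)$ with $\sigma\in\Omega$. It has mass $M$, where $M-1$ is $m^2$ times the total mass of the test and charging voters.

Let $x,x'$ be the centers. We may assume that they vanish outside $D\cup L$. Let $z\in\{-1,0,1\}^D$ be the restriction of $x-x'$ to $D$. For $v=v(\sigma,Y)$ and $j\in D$, we have $|v_j-x_j|=v_j+\sigma_jx_j$. So the coordinates in $D$ contribute $u_\sigma(z)$ to $\mathrm{swap}(v,x)-\mathrm{swap}(v,x')$. We will use the identity
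$$\min(\alpha,\beta)=\tfrac12(\alpha+\beta)-\tfrac12|\alpha-\beta|. \tag{5}$$

**The anchors fix the coordinates in $L$.** Put $g=\sum_{j\in L}w_j(x'_j-x_j)$. By (5), the two anchor groups together cost
$$M\big(w(D)+w(L)-\mathbb E\max(|g|,|u_\sigma(z)|)\big).$$
Recall that $w(L)\ge\Lambda$. If $|g|=w(L)$, this cost is $Mw(D)\pm\eta/100$. Otherwise it is at least $Mw(D)+M-\eta/100$. All other groups together cost at most $M-1$. Hence optimal centers have $|g|=w(L)$, and we may assume that $x$ is 0 and $x'$ is 1 throughout $L$. Then
$$\mathrm{swap}(v,x)-\mathrm{swap}(v,x')=u_\sigma(z)+2w(Y)-w(L).$$

**The remaining cost evaluates $Q$.** Since $\mathbb E\sigma=0$, the two distances of a test voter have mean sum $w(D)+w(L)$. By (5) and (2), the test voters cost a constant plus
$$\eta P(z)-\sum_{j\in D}w_j^2z_j^2-\pi(z)\pm\eta/100 .$$

Outside the exceptional event, a charging voter is closer to $x$ if $Y=\emptyset$, and closer to $x'$ if $Y=L$. Conditioning on $\sigma_j=1$ at most doubles the probability of that event, and it leaves every other sign unbiased. So the charging voters cost a constant plus
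$$\sum_{j\in D}(w_j^2+\eta\gamma)(x_j+x'_j)\pm\eta/100 .$$

We have $x_j+x'_j=z_j^2+2x_jx'_j$. For a computable $K'$, the total cost is therefore
$$K'+\eta Q(z)-\pi(z)+2\sum_{j\in D}(w_j^2+\eta\gamma)x_jx'_j\pm\eta/10 .$$
The last sum is nonnegative, and every $z$ arises from centers for which it vanishes. So the optimum is below $K'-1+\eta/2$ exactly when $Q$ has a zero with $\pi(z)=1$. The two elections share $D$ and have opposite parities of $\Lambda$. Together they decide whether $Q$ has a zero.

**Running time.** Suppose that 2-Kemeny has an $O^*((3-\delta)^m)$ algorithm on the tree family, where $\delta<1$. Choose $a,b$ with $2^a\le3^b$ and $\beta:=(3-\delta)^{b/a}<2$. Choose $\varepsilon>0$ with $2^\varepsilon\beta<2$. These choices do not depend on $q$.

The sparsification lemma [Impagliazzo et al., 2001] writes a $q$-CNF formula on $\nu$ variables, in time $2^{\varepsilon\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\varepsilon\nu}$ such formulas with $O(\nu)$ clauses each. Apply Lemma A.4 and our construction to each of them. This solves $q$-SAT in time $(2^\varepsilon\beta)^\nu2^{o(\nu)}$ for every $q$, contradicting SETH.

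For the second part of Corollary 3.3, use the same construction in a cube with unit weights. Let $L$ consist of $\Lambda\in\{\lceil N^{0.6}\rceil,\lceil N^{0.6}\rceil+1\}$ coordinates, so that $\ell=N+\Lambda$. ∎

### A.3 Proof of Theorem 3.4

**Lemma A.5.** *Given $n$ integer points in $[-U,U]^d$, where $U$ is a positive integer, one can construct in time polynomial in $n,d,U$ an election with $n$ voters and $O(dU)$ candidates that is $d$-Euclidean, SP, and GS/bal. Its embeddable $k$-Kemeny optimum equals the least total $\ell_1$ distance from the points to their nearest centers, over all choices of $k$ centers in $\mathbb Z^d$.*

*Proof.* List the hyperplanes $x_i=\theta$, for all axes $i$ and all $\theta\in(\mathbb Z+\frac12)\cap(-U,U)$. Pad the list to a power of two with copies of $x_1=U+\frac12$. If the $s$-th hyperplane is $x_i=\theta$, place two candidates at $(\theta\pm8dUs)e_i$. Their bisector is that hyperplane.

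From any point of $[-U,U]^d$, both candidates are at distance $8dUs\pm3dU$. So the integer points of this box cast aligned votes, and the swap distance between two such votes is the $\ell_1$ distance between the points. An integer coordinatewise median of a cluster minimizes its $\ell_1$ cost. Its vote belongs to the domain and agrees with at least half of the cluster on every pair, so it is also a best center for the votes. ∎

It remains to reduce Clique to this $\ell_1$ problem. Let $G$ be a simple graph on $V=\{0,\dots,N-1\}$. Let $t$ be the largest power of two with $2t+1\le d$, and let $p=\lfloor k/2\rfloor-1$. We test for a clique of size $pt\ge dk/30$.

We work in $\mathbb Z^t\times\mathbb Z^t\times\mathbb Z$, with any further coordinates equal to 0. Let $e$ be the first unit vector of $\mathbb Z^t$, and put
$$M=2tN^2,\qquad\Delta=2tM,\qquad K=10k\Delta,\qquad H=2kK .$$
For $1\le i,j\le p$, define the boxes
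$$\mathcal A_i=\{(iKe+a,0,0):a\in[-M,M]^t\},\qquad \mathcal B_j=\{(0,jKe+b,H):b\in[-M,M]^t\}.$$
Define one-point boxes $\mathcal A_0$ and $\mathcal B_0$ by the same formulas with $a=b=0$. If $k$ is odd, also add the one-point box $\mathcal A_{p+1}$. We have $k$ boxes, each of diameter at most $\Delta$, at mutual distances at least $K-\Delta$. We describe centers in $\mathcal A_i$ and $\mathcal B_j$ by their offsets $a_i$ and $b_j$.

**Constraints.** Let $h_1,\dots,h_t$ be the rows of a Hadamard matrix. For $0\le i,j\le p$ with $(i,j)\ne(0,0)$, and for $1\le r,s\le t$, we require that $h_r\cdot a_i+h_s\cdot b_j$ belong to the following set:

- if $j=0$, the set $\{2t\alpha:\alpha\in V\}$;
- if $i=0$, the set $\{2tN\beta:\beta\in V\}$;
- if $i,j\ge1$ and $(i,r)=(j,s)$, the set $\{2t(\alpha+N\alpha):\alpha\in V\}$;
- otherwise, the set $\{2t(\alpha+N\beta):\alpha,\beta\text{ adjacent in }G\}$.

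All allowed values are even and lie in $[0,M]$.

The first two kinds of constraints say that $h_r\cdot a_i=2t\alpha_{ir}$ and $h_s\cdot b_j=2tN\beta_{js}$ for some vertices $\alpha_{ir}$ and $\beta_{js}$. By uniqueness of base-$N$ expansions, the other two say that $\alpha_{ir}=\beta_{ir}$ and that these $pt$ vertices form a clique. Conversely, given a clique $(\alpha_{ir})$, the offsets $a_i=2\sum_r\alpha_{ir}h_r$ and $b_i=Na_i$ satisfy all constraints. Their entries are even and lie in $[-M,M]$.

**Test voters.** Let $\Sigma=\{\pm h_1,\dots,\pm h_t\}$. Fix $0\le i,j\le p$ and $\sigma,\tau\in\Sigma$, and write $u=\sigma\cdot a_i+\tau\cdot b_j$. For $0\le y\le H$, consider the point $(iKe-M\sigma,\ jKe+M\tau,\ y)$. Its distances to the centers in $\mathcal A_i$ and $\mathcal B_j$ are, respectively,
$$tM+\sigma\cdot a_i+\|jKe+M\tau\|_1+y\qquad\text{and}\qquad tM-\tau\cdot b_j+\|iKe-M\sigma\|_1+H-y .$$
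For each even $c\in[-\Delta,\Delta]$, there is an integer $y\in[0,H]$, independent of the offsets, for which the first distance minus the second is $u-c$. Call the resulting point *position $c$*, and put two voters there.

If $(i,j,\sigma,\tau)=(i,j,h_r,h_s)$ carries a constraint, then for each allowed value $c$ move the two voters originally at position $c$ to positions $c-2$ and $c+2$.

**Charging voters and anchors.** In each box that is not a single point, put $4t^2(p+1)$ charging voters at offset $(c,\dots,c)$, for every even $c\in[-M,M]$.

Consider the bounding box of everything constructed so far. Let $W$ be one plus its diameter times the number of test and charging voters. In each of the $k$ boxes, put $W$ anchors at each of two opposite corners. For a one-point box these corners coincide.

**Each box contains one center.** Choose an optimal solution in which every coordinate of every center is the corresponding coordinate of some voter. This is possible by taking medians. In particular, the first $2t$ coordinates of each center are even.

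Let $S\le k\Delta$ be the sum of the diameters of the boxes. Any solution with one center in each box costs less than $W(S+1)$. So, in our optimal solution, each box has a center within distance $k\Delta+1$. By the choice of $K$, these centers are distinct, and each serves the anchors of its own box. Those anchors pay $W$ times the diameter of the box, plus $2W$ times the distance from the center to the box. Hence all these distances are zero.

**The cost counts satisfied constraints.** Consider any solution with one center in each box and with even offsets. A test voter for $(i,j)$ is closer to the center in $\mathcal A_i$ than to the center in any other $\mathcal A_{i'}$, because these centers differ only in the first block of coordinates. The same argument applies to $\mathcal B_j$. By (5), a voter at position $c$ pays a constant plus
$$\tfrac12(\sigma\cdot a_i-\tau\cdot b_j)-\tfrac12|u-c| .$$
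The linear terms cancel, since $\Sigma=-\Sigma$ and every quadruple $(i,j,\sigma,\tau)$ has the same number of voters.

For even $u,c,R$ with $|u|\le R$, we have
$$\sum_{c'\text{ even},\,|c'|\le R}|u-c'|=\frac{u^2}{2}+\text{const},\qquad |u-c+2|+|u-c-2|-2|u-c|=4\cdot\mathbf 1[u=c].$$
So, apart from constants and linear terms, each quadruple contributes $-u^2/2$, and a further $-2$ if it carries a satisfied constraint. Orthogonality gives
$$\sum_{\sigma,\tau\in\Sigma}(\sigma\cdot a_i+\tau\cdot b_j)^2=4t^2\big(\|a_i\|_2^2+\|b_j\|_2^2\big).$$
In total, the test voters contribute $-2t^2(p+1)\|a\|_2^2$ for each center with offset $a$. The charging voters in its box contribute $2t^2(p+1)\|a\|_2^2$ plus a constant. The total cost is therefore a computable constant minus twice the number of satisfied constraints. Its minimum tells us whether $G$ has a clique of size $pt$.

**Running time.** Up to factors polynomial in $d$ and $k$, all coordinates are $O(N^2)$ and there are $O(N^4)$ voters. By Lemma A.5, the reduction takes time polynomial in $N,d,k$. For fixed $d$, we can pad any clique size to a multiple of $t$ by adding universal vertices. This proves W[1]-hardness.

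Finally, ETH gives a constant $c_0>0$ such that, for every large fixed $s$, cliques of size $s$ cannot be detected in time $O(N^{c_0s})$; see Chen et al. [2006]. Indeed, under ETH, 3-Coloring on $\nu$ vertices has no $O(2^{\delta\nu})$ algorithm for some $\delta>0$. Splitting the vertices into $s$ blocks reduces that problem to finding an $s$-clique of compatible colorings among at most $s3^{\lceil\nu/s\rceil}$ block colorings.

In our reduction, $s=pt\ge dk/30$ and $n+m=O(N^4)$. The theorem follows with $c=c_0/120$, once $dk$ is large enough to absorb the time of the reduction. ∎
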